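# Valid Uncertainty Quantification with a Learned Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bars for a trained neural network are often taken from a Gaussian process (GP) whose kernel is the network's empirical neural tangent kernel (NTK). This kernel has been fitted to the training labels, so the guarantees known for a fixed kernel do not apply. We prove that, for ReLU networks with one hidden layer, they survive up to logarithms. For isotropic sub-Gaussian inputs and the usual evidence-based prior scale, every network that fits the data as well as the regression function has total squared error, truncated at the noise level, at most $O(\log^2 n)$ times its total GP posterior variance, plus a logarithmic term. The bound holds simultaneously for all widths, all weights and all subsets of the test points. It assumes nothing about the target, the optimizer or the amount of feature learning. A companion bound covers arbitrary labels, classification and noise-free linearized ensembles. Explicit networks show that the guarantee fails for the last-layer kernel, for a second hidden layer, and for unrestricted inputs.

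## 1 Introduction

Neural networks are used in settings where a prediction is of little value without an estimate of its error. A popular way to obtain one is to linearize the trained network in its weights and treat the result as a GP, whose kernel is the empirical NTK. The linearized Laplace approximation (MacKay, 1992; Immer et al., 2021) does this with observation noise. NUQLS (Wilson et al., 2025) does it without noise, by refitting randomly perturbed copies of the linearized network. Wilson et al. prove that, for suitable losses, these copies are samples from the GP posterior. They also find experimentally that the sample variance tracks the errors of the network.

The second finding does not follow from the first. GP variances control errors when the kernel is chosen before the labels are seen. Here the kernel is an output of training, and a network that overfits might also learn a kernel that hides the overfitting. Existing theory avoids this problem by keeping the kernel near its initial value, by paying for the number of weights, or by replacing the GP variance with another quantity. We show that one hidden layer requires none of these.

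**Contributions.**

1. We prove a deterministic compression theorem (Theorem 3.3). On well-spread inputs in $\mathbb R^d$, a network of any width whose NTK has $r$ degrees of freedom can be approximated using the gates of about $r/d$ neurons.
2. We deduce that every two-layer ReLU network obeys the risk bound of its own NTK, up to a factor $\log^2 n$, as though that kernel had been fixed in advance (Theorems 3.4 and 3.5). To our knowledge, this is the first such bound that is uniform over weights and widths.
3. We obtain frequentist guarantees for linearized Laplace, and for NUQLS refitted on part of the training set, with no held-out labels (Corollaries 3.8 and 3.9).
4. In Section 4 we show that the main restrictions cannot be removed. In particular, the last-layer kernel can understate the error by a factor of order $d$.

**Remark 1.1 (Role of uniformity).** Our bounds hold on a single event for all weights. They therefore cover any optimizer, initialization, stopping rule or hyperparameter search, and the weights need not be a stationary point.

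**Notation.** The pairs $(x_i,y_i)$, $i\le 2n$, are i.i.d., with $x_i\in\mathbb R^d$ and $n\ge3$. The training indices are $\mathcal X=\{1,\dots,n\}$, and $T$ denotes a subset of the test indices $\{n+1,\dots,2n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\circ$ is the entrywise product. The degrees of freedom of $K\succeq0$ at level $\lambda>0$ are
$$\mathrm{df}_\lambda(K)=\operatorname{tr}K(K+\lambda I)^{-1}.$$
This quantity is monotone in $K$, depends only on the nonzero eigenvalues, and is at most the rank. For $c\ge1$ we have $\mathrm{df}_{\lambda/c}\le c\,\mathrm{df}_\lambda$.

## 2 Background

**Neural Tangent Kernel.** A two-layer ReLU network of width $N$ has weights $\theta=(a,W)$ and output
$$f(\theta,x)=\sum_{j=1}^N a_j\langle w_j,x\rangle_+ .$$
Biases are included by giving $x$ a constant coordinate. Let $\phi(x)=\nabla_\theta f(\theta,x)$, where the ReLU has derivative $0$ at $0$. The empirical NTK (Jacot et al., 2018) is
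$$K_\theta(x,x')=\langle\phi(x),\phi(x')\rangle=\langle g(x),g(x')\rangle\langle x,x'\rangle+\sum_j\langle w_j,x\rangle_+\langle w_j,x'\rangle_+,\tag{1}$$
where $g_j(x)=a_j\mathbf 1\{\langle w_j,x\rangle>0\}$ is the *gate* of neuron $j$. The two terms are the first-layer and last-layer kernels. We write $K_A$ for the Gram matrix of $K_\theta$ on an index set $A$.

For $V\in\mathbb R^{N\times d}$, put $F_V(x)=g(x)^\top Vx$. These are the linearizations of the network in its first layer. They include the network itself, since $f(\theta,\cdot)=F_W$.

**Gaussian Processes.** With prior covariance $\gamma^2K_\theta$ and noise variance $s^2$, the posterior variance given the training set is
$$v(x)=s^2\,\phi(x)^\top\Big(\sum_{i\in\mathcal X}\phi(x_i)\phi(x_i)^\top+\lambda I\Big)^{-1}\phi(x),\qquad\lambda=s^2/\gamma^2.\tag{2}$$
This is the linearized Laplace variance. The evidence rule of MacKay (1992) chooses $\gamma$ so that $\gamma^2\,\mathrm{df}_\lambda(K_{\mathcal X})=\|\theta\|^2$.

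Conditioning without noise on a subset $\mathcal A\subseteq\mathcal X$ gives
$$v_{\mathcal A}(x)=\gamma^2\operatorname{dist}\big(\phi(x),\ \operatorname{span}\{\phi(x_i):i\in\mathcal A\}\big)^2.\tag{3}$$
This is the variance that NUQLS samples when its ensemble is refitted on $\mathcal A$.

**Related Works.** For a fixed kernel, the excess risk of a well-fitting function with Hilbert norm $R$ is controlled by $(\mathrm{df}_\lambda+\lambda R^2)/n$ (Zhang, 2005; Bartlett et al., 2005). We recover this bound for the learned kernel. The closest results that use trained Jacobians are those of Kuzborskij and Abbasi-Yadkori (2025) and Kharel et al. (2026). Appendix B compares these and other works with ours, and credits the tools used in the proofs.

## 3 Validity of the Learned Kernel

### 3.1 Motivation and High-level Overview

A ReLU neuron can memorize about $d$ labels. It also contributes $d$ tangent features, namely its gate multiplied by each input coordinate. If the features of different neurons were independent, the NTK would count the capacity in use correctly. The danger is that training chooses gates whose features overlap, so that the kernel looks simple while the function is not.

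The first-layer Gram matrix is the entrywise product of the gate Gram matrix and the input Gram matrix. We show that, for nearly orthogonal inputs, taking this product multiplies the degrees of freedom by about $d$, after a few points are set aside. This holds for every choice of gates, including gates chosen after seeing the data.

A simple NTK therefore forces the gates to lie near the span of a few of them. Sampling a few more neurons accounts for the remainder. The resulting function belongs to a class small enough for a counting argument.

### 3.2 Theoretical Analysis

We begin with the condition on the inputs. All proofs are in Appendix A.

**Definition 3.1.** A finite family $(x_i)$ is *$(\beta,h)$-spread* if $\|x_i\|\ge1$ for all $i$ and, for every unit vector $u$,
$$\sum_i\langle u,x_i\rangle^2\,\mathbf 1\{\langle u,x_i\rangle^2>\beta\}\le h.\tag{4}$$

Every subfamily of a spread family is spread.

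**Lemma 3.2.** Suppose that $\mathbb E\exp(d\langle u,x\rangle^2/\kappa)\le2$ for all unit $u$. With probability at least $1-n^{-2}$, the $2n$ inputs satisfy (4) with $\beta=24\kappa\log(4n)/d$ and $h=16\kappa$.

The uniform laws on the unit sphere and on $\{\pm d^{-1/2}\}^d$ satisfy this hypothesis with an absolute $\kappa$, with or without a bias coordinate $d^{-1/2}$. So does $\mathcal N(0,2I/d)$, whose samples all have norm at least $1$ with high probability once $d$ is a large multiple of $\log n$.

The next result is deterministic and allows arbitrary real gates.

**Theorem 3.3 (Compression).** Let $(x_i)$ be $(\beta,h)$-spread, let $g_i\in\mathbb R^N$ be arbitrary, and let $K_{il}=\langle g_i,g_l\rangle\langle x_i,x_l\rangle$. Fix $\lambda>0$ and put $r=(h+2)\,\mathrm{df}_\lambda(K)$. For every $V\in\mathbb R^{N\times d}$ there are a matrix $\widetilde V$ with at most $4\beta r$ nonzero rows and a set $E$ of at most $(2h+3)r$ indices such that
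$$\sum_{i\notin E}\big(g_i^\top Vx_i-g_i^\top\widetilde Vx_i\big)^2\le2(h+2)\lambda\|V\|^2 .$$

From now on, $C$ denotes a constant that depends only on $h$, and
$$\Lambda=(\beta d+\log n)\log n .$$
For the inputs of Lemma 3.2, $\Lambda=O(\log^2n)$ in every dimension.

Call a loss $\ell(u,y)\in[0,1]$ *admissible* if, for each $y$, the function $u\mapsto\sqrt{\ell(u,y)}$ is $1$-Lipschitz and its sublevel sets are intervals. Examples are $\min\{(u-y)^2,1\}$ and, for $y=\pm1$, the margin loss $\min\{(1-yu)_+^2,1\}$.

**Theorem 3.4 (Arbitrary labels).** Fix an admissible loss and $\eta,\delta\in(0,1]$. With probability at least $1-\delta$, the following holds. If the $2n$ inputs are $(\beta,h)$-spread, then for every width, every $\theta$ and $V$, every $\lambda>0$ and every $T$,
$$\sum_{i\in T}\ell(F_V(x_i),y_i)\le(1+\eta)\sum_{i\in\mathcal X}\ell(F_V(x_i),y_i)+\frac C\eta\Big[\Lambda\,\mathrm{df}_\lambda(K_{\mathcal X\cup T})+\lambda\|V\|^2+\log\frac n\delta\Big].\tag{5}$$

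With noisy labels, a posterior variance is meant to describe the distance to the regression function. That distance can be far smaller than the test loss, so it needs its own bound.

**Theorem 3.5 (Regression).** Let $y_i=f^*(x_i)+s\xi_i$, where $f^*$ is arbitrary and the $\xi_i$ are standard Gaussians independent of the inputs. Write
$$e_i=F_V(x_i)-f^*(x_i),\qquad\Delta=\sum_{i\in\mathcal X}\big[(y_i-F_V(x_i))^2-(y_i-f^*(x_i))^2\big].$$
With probability at least $1-\delta$, the following holds. If the $2n$ inputs are $(\beta,h)$-spread, then for every width, every $\theta$ and $V$, every $\lambda>0$ and every $T$,
$$\sum_{i\in\mathcal X}e_i^2+\sum_{i\in T}\min\{e_i^2,s^2\}\le C\Big[\Delta_++\Lambda\big(s^2\,\mathrm{df}_\lambda(K_{\mathcal X\cup T})+\lambda\|V\|^2\big)+s^2\log\frac n\delta\Big].\tag{6}$$

Both theorems are proved for the first-layer kernel. They follow for $K_\theta$ by monotonicity.

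**Remark 3.6 (Other inputs).** Suppose that $(Mx_i)$ is spread for a fixed invertible $M$, such as a whitening map. Both theorems then hold for the original kernel, with $\|V\|$ replaced by $\|M\|_{\rm op}\|VM^{-1}\|$. Indeed, the first-layer kernel in the new coordinates is at most $\|M\|_{\rm op}^2$ times the original one. In particular, the scale of the inputs is irrelevant. Also, any inputs with $1\le\|x_i\|\le2$ are $(4,0)$-spread. The theorems thus hold for every distribution on this shell with $\Lambda=O((d+\log n)\log n)$.

**Remark 3.7 (Connections to GP: evidence).** We have $\mathrm{df}_\lambda(K)\le\log\det(I+K/\lambda)$. Taking $T=\emptyset$ and $V=W$ in (6) therefore bounds the error on the training inputs by the excess training loss and the two complexity terms of the Gauss–Newton Laplace evidence.

**The Punchline.** Degrees of freedom are sums of posterior variances. Both theorems can therefore be restated in terms of the error bars that are reported in practice. In the two corollaries, $V=W$ and the inputs are spread.

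**Corollary 3.8 (Linearized Laplace).** On the event of Theorem 3.5, consider any network with $\Delta\le0$. Let $\gamma$ satisfy $\gamma^2\,\mathrm{df}_{s^2/\gamma^2}(K_{\mathcal X})\ge\|W\|^2$, as the evidence rule does. Put
$$\bar v=\frac1n\Big(\sum_{i\in\mathcal X}v(x_i)+s^2\log\frac n\delta\Big).$$
Then, for every $T$,
$$\sum_{i\in\mathcal X}e_i^2+\sum_{i\in T}\min\{e_i^2,s^2\}\le C\Lambda\Big(n\bar v+\sum_{i\in T}v(x_i)\Big).\tag{7}$$
Moreover, let $\alpha\in(0,1)$ and $R(x)^2=C\Lambda\,(v(x)+\bar v/\alpha)$. At most $\alpha n$ test points have both $R(x_i)\le s$ and $|f(\theta,x_i)-f^*(x_i)|>R(x_i)$.

Thus few intervals are both narrower than the noise level and wrong.

**Corollary 3.9 (NUQLS).** On the event of Theorem 3.4, consider any network, any set $\mathcal A$ of $m\ge1$ training points, and any $\gamma^2\ge\|W\|^2/m$. Write $\ell_i=\ell(f(\theta,x_i),y_i)$. Then, for every $T$,
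$$\sum_{i\in T}\ell_i\le(1+\eta)\sum_{i\in\mathcal X}\ell_i+\frac C\eta\Big[\sum_{i\in\mathcal X\cup T}v_{\mathcal A}(x_i)+\Lambda m+\log\frac n\delta\Big].\tag{8}$$

The network is still trained on all $n$ points. Only the refitting of the ensemble is restricted to $\mathcal A$, and the bound is informative when $m$ is small compared with $n/\Lambda$.

**Remark 3.10 (Classification and early stopping).** Perturb the linearized network by $z\sim\mathcal N(0,\gamma^2I)$. Refit it on $\mathcal A$ by any number of gradient steps on any loss, including cross-entropy. The updates depend on $z$ only through its projection onto the span in (3), and the orthogonal component of $z$ is independent of that projection. The output variance is therefore at least $v_{\mathcal A}$, and (8) holds for it too.

Now use the margin loss with $\eta=1$, and let $T$ consist of the misclassified test points with variance at most $1/(2C)$. Then (8) gives
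$$|T|\le4\sum_{i\in\mathcal X}\ell_i+2C\Big[\sum_{i\in\mathcal X}v_{\mathcal A}(x_i)+\Lambda m+\log\frac n\delta\Big].$$
The number of confident mistakes is thus bounded by quantities computed from the training set.

## 4 Examples

The first example shows how feature learning improves the bound. The other four mark its limits. They use the loss $\min\{(u-y)^2,1\}$, and each builds from the training data an interpolating network with expected test loss at least $1/2$ per point. Letting $\lambda\to0$ shows that a bound of the form (5) can hold for such a network only if $\Lambda\cdot\operatorname{rank}K\gtrsim n$.

### 4.1 Condensed Networks

Let the inputs be spread and have unit norm. Suppose each neuron is assigned to one of $k$ reference half-spaces. Suppose also that its gate disagrees with that half-space on a fraction $\rho$ of the $2n$ inputs, on average with weights $a_j^2$.

The gate matrix is then a matrix of rank at most $k$ plus one of squared norm $2n\rho\|a\|^2$. Hence the first-layer kernel has $\mathrm{df}_\lambda\le kd+4n\rho\|a\|^2/\lambda$. If the network interpolates, (5) bounds its mean test loss by a constant times
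$$\frac{\Lambda kd+\log(n/\delta)}n+\|a\|\|W\|\sqrt{\frac{\Lambda\rho}n}.$$
The width does not appear, and the norms drop out as the neurons condense.

### 4.2 The Last Layer

Let $x$ be uniform on the sphere, and let $y=\pm1$ be an independent fair coin. Bubeck et al. (2020) show that any labels on $n$ points in general position are interpolated by a two-layer ReLU network with biases and $4\lceil n/d\rceil$ neurons. Its last-layer kernel has rank at most $4\lceil n/d\rceil$. For $n\ge d$, that kernel therefore needs $\Lambda\gtrsim d$ on inputs where the full NTK needs only $O(\log^2n)$.

### 4.3 A Second Hidden Layer

Let $x$ be uniform on the sphere with $d\ge2$, and let $y\in\{0,1\}$ be an independent fair coin. Consider
$$f(x)=\Big(1-\frac2\varepsilon\sum_{i\in\mathcal X:\,y_i=0}\big(\langle x_i,x\rangle-1+\varepsilon\big)_+\Big)_+ .$$
With probability tending to one as $\varepsilon\to0$, all pairs of distinct inputs have inner product below $1-\varepsilon$.

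At a training point with label $0$, the outer unit is then strictly inactive, so $f$ and its weight gradient vanish. At every other input, all inner units are strictly inactive, so $f=1$ and the gradient is one fixed vector. The full NTK has rank one on all $2n$ points. No nontrivial version of (5) can therefore hold for all weights at this depth.

### 4.4 Inputs That Are Not Spread

Let $x$ concatenate the one-hot encodings of independent uniform indices $p\in\{1,\dots,t^2\}$ and $q\in\{1,\dots,t\}$. Let $y=0$ and $n=\lfloor t^3/2\rfloor$. Put $S_{pq}=1$ if the pair $(p,q)$ occurs in training, and $S_{pq}=0$ otherwise. The two-layer network
$$f=\sum_{j=1}^t\big(3S_{pj}-2+\mathbf 1\{q=j\}\big)_+-\Big(1+\sum_{j=1}^tS_{pj}\Big)_+=S_{pq}-1$$
interpolates, and it errs on every unseen pair.

Gate $j$ equals $S_{pj}$, and the last gate is constant. The tangent features therefore lie in the span of the functions of $p$, the functions of $q$, and the products $S_{pj}\mathbf 1\{q=j'\}$. The NTK has rank at most $2t^2+t$. Since $d=t^2+t$, unrestricted inputs require $\Lambda\gtrsim\sqrt d$.

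### 4.5 Refitting on the Whole Training Set

Let $x$ be uniform on the sphere, $y=1$ and $n=d$. Solve $\langle w,x_i\rangle=1$ for $i\in\mathcal X$, and take $f=\langle w,x\rangle_+$, split into as many identical neurons as desired. All feature vectors lie in one $d$-dimensional space, which the training features span.

The Jacobian thus has full row rank and $v_{\mathcal X}\equiv0$, although $f=0$ on half of the sphere. The term involving $m$ in (8) cannot be dropped.

## 5 Conclusion

On spread inputs, a two-layer ReLU network cannot hide its overfitting from its own tangent kernel. The GP built on that kernel controls the error of the nonlinear network up to a factor $\log^2n$, however the weights were found. This gives a frequentist basis for linearized error bars under arbitrary feature learning, and a worst-case reason to prefer the full NTK to the last layer.

**Limitation.** The guarantees concern sums over test points and coverage of most of them. They say nothing about a prescribed input or a shifted distribution. We have not optimized the constants or the power of the logarithm. Section 4 rules out uniform guarantees for deeper networks and for noise-free refitting on all the data. Those counterexamples are built by hand, and whether gradient descent avoids them remains open.

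## A Proofs

**Proof of Lemma 3.2.** Fix a unit vector $u$ and a set $I$ of $m\ge1$ indices, and put $t=2d+3m\log(4n)$. By Markov's inequality,
$$\mathbb P\Big(\sum_{i\in I}\langle u,x_i\rangle^2>\kappa t/d\Big)\le2^me^{-t}.$$
Take a union bound over all $I$ and over a $\frac12$-net of the sphere with at most $5^d\le e^{2d}$ points. The failure probability is at most $\sum_{m\ge1}(4n)^{-2m}\le n^{-2}$.

Passing from the net to the sphere costs a factor $4$. Hence, for all $u$ and $I$,
$$\sum_{i\in I}\langle u,x_i\rangle^2\le8\kappa+|I|\beta/2 .$$
For $I=\{i:\langle u,x_i\rangle^2>\beta\}$, the last term is at most half of the left side. This gives (4). ∎

**Proof of Theorem 3.3.** We may assume $V\ne0$. Put $\mu=\lambda/\beta$, and let $v_j$ be the rows of $V$.

*Step 1: reweighting the points.* The function
$$\varphi(t)=\log\det\Big(I+\mu^{-1}\sum_ie^{-t_i}g_ig_i^\top\Big)+\beta\sum_it_i$$
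is continuous and coercive on $\{t\ge0\}$. Let $t$ be a minimizer, let $\bar G$ have rows $e^{-t_i/2}g_i$, and put
$$P=\bar G(\bar G^\top\bar G+\mu I)^{-1}\bar G^\top,\qquad k=\operatorname{tr}P .$$
Since $\partial_i\varphi=\beta-P_{ii}$, we have $P_{ii}\le\beta$ for all $i$, with equality when $t_i>0$. So $E_1=\{i:t_i>0\}$ has at most $k/\beta$ elements.

Let $G$ have rows $g_i$ for $i\notin E_1$. Then $G^\top G\preceq\bar G^\top\bar G$, and hence $\mathrm{df}_\mu(G^\top G)\le k$.

*Step 2: $k\le\beta r$.* Let $u_i=x_i/\|x_i\|$, $U_{il}=\langle u_i,u_l\rangle$ and $H=P\circ U$. Let $\Omega$ be diagonal with entries $e^{-t_i/2}/\|x_i\|\le1$. Since $\bar G\bar G^\top\succeq\mu P$, the Schur product theorem gives
$$\Omega K\Omega=(\bar G\bar G^\top)\circ U\succeq\mu H\succeq0 .$$
The matrix $\Omega K\Omega$ has the same eigenvalues as $K^{1/2}\Omega^2K^{1/2}\preceq K$. Therefore
$$\mathrm{df}_\lambda(K)\ge\mathrm{df}_\lambda(\mu H)=\mathrm{df}_\beta(H).$$

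We have $\operatorname{tr}H=k$. To bound $\|H\|^2$, split the pairs $(i,l)$ according to whether $\langle u_i,x_l\rangle^2>\beta$. Using (4), $\operatorname{tr}P^2\le k$ and $P_{il}^2\le P_{ii}P_{ll}\le\beta P_{ii}$, we get
$$\|H\|^2\le\sum_{i,l}P_{il}^2\langle u_i,x_l\rangle^2\le\beta\operatorname{tr}P^2+\sum_i\beta P_{ii}\,h\le(h+1)\beta k .$$
Cauchy–Schwarz over the eigenvalues $\nu$ of $H$ now gives
$$k^2\le\sum\frac\nu{\nu+\beta}\cdot\sum\nu(\nu+\beta)\le\mathrm{df}_\lambda(K)\,(h+2)\beta k .$$
Thus $k\le\beta r$.

*Step 3: selecting gates.* From here on, vectors are indexed by the points $i\notin E_1$. Let $c_j$ be the columns of $G$, and let $L=G^\top G/\mu$. Draw $S\subseteq\{1,\dots,N\}$ with probability $\det L_S/\det(I+L)$, where $L_S$ is the principal submatrix and $\det L_\emptyset=1$. Let $\rho_j$ be the component of $c_j$ orthogonal to $\operatorname{span}\{c_{j'}:j'\in S\}$.

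For $j\notin S$ we have $\|\rho_j\|^2/\mu=\det L_{S\cup\{j\}}/\det L_S$. A set with positive minor has positive minors on all its subsets, so
$$\mathbb E\sum_j\frac{\|\rho_j\|^2}\mu=\frac{\sum_{S'}|S'|\det L_{S'}}{\det(I+L)}=\mathbb E|S|=\frac{d}{dz}\log\det(I+zL)\Big|_{z=1}=\mathrm{df}_\mu(G^\top G)\le k .$$
Fix $S$ such that
$$|S|+\mu^{-1}\sum_j\|\rho_j\|^2\le2k.\tag{9}$$
Write $\rho_{ij}$ for entry $i$ of $\rho_j$. By (9), the set $E_2=\{i:\sum_j\rho_{ij}^2>\lambda\}$ has at most $2k/\beta$ elements.

Let $z_j=(\langle v_j,x_i\rangle)_i$. The vector to be approximated is
$$F=\sum_jc_j\circ z_j=F^S+\sum_j\rho_j\circ z_j,\qquad F^S=\sum_j(c_j-\rho_j)\circ z_j .$$
Each $c_j-\rho_j$ is a combination of columns in $S$. So $F^S_i=g_i^\top V'x_i$ for some $V'$ supported on the rows in $S$.

*Step 4: sampling the remainder.* Write $z_j=p_j+q_j$, where $q_j$ keeps the entries whose square exceeds $\beta\|v_j\|^2$. By (4), $\|q_j\|^2\le h\|v_j\|^2$, and $q_j$ has at most $h/\beta$ nonzero entries. Cauchy–Schwarz gives
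$$\sum_{i\notin E_1\cup E_2}\Big(\sum_j\rho_{ij}q_{ij}\Big)^2\le\lambda\sum_j\|q_j\|^2\le h\lambda\|V\|^2.\tag{10}$$

It remains to approximate $Z=\sum_j\rho_j\circ p_j$. Note that $\|\rho_j\circ p_j\|^2\le\beta\|v_j\|^2\|\rho_j\|^2$. Let $M=\lfloor2k\rfloor$.

If $M=0$, put $\widetilde Z=0$. By (9), $\|Z\|^2\le2k\mu\beta\|V\|^2\le\lambda\|V\|^2$.

Otherwise $M\ge k$. Draw $j_1,\dots,j_M$ independently with probabilities $\pi_j=\|v_j\|^2/\|V\|^2$, and put $\widetilde Z=\sum_b(\rho_{j_b}\circ p_{j_b})/(M\pi_{j_b})$. This has mean $Z$, and
$$\mathbb E\|\widetilde Z-Z\|^2\le\frac{\beta\|V\|^2}M\sum_j\|\rho_j\|^2\le2\lambda\|V\|^2 .$$
Fix a draw that meets this bound. Let $E_3$ be the union of the supports of the $q_{j_b}$, so that $|E_3|\le2kh/\beta$.

Finally, put
$$\widetilde F=F^S+\sum_{b\le M}\frac{\rho_{j_b}\circ z_{j_b}}{M\pi_{j_b}},\qquad E=E_1\cup E_2\cup E_3 .$$
Each $\rho_j$ is a combination of $c_j$ and the columns in $S$. Hence $\widetilde F_i=g_i^\top\widetilde Vx_i$ for a matrix $\widetilde V$ with at most $|S|+M\le4k\le4\beta r$ nonzero rows. Also $|E|\le(2h+3)k/\beta\le(2h+3)r$.

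Outside $E$ we have $F-\widetilde F=(Z-\widetilde Z)+\sum_j\rho_j\circ q_j$. By (10), its squared norm there is at most $2(2+h)\lambda\|V\|^2$. ∎

**Proof of Theorem 3.4.** Put $\zeta=\eta/7$, so that $(1+\zeta)^3\le1+\eta$. Let $\mathcal F_k$ be the class of functions
$$x\mapsto\sum_{j\le k}\mathbf 1\{\langle w_j,x\rangle>0\}\langle v_j,x\rangle,$$
with $\mathcal F_0=\{0\}$. Write $\ell_i(F)=\ell(F(x_i),y_i)$.

*Step 1: a bound for $\mathcal F_k$.* The law of the sample is unchanged if each pair of indices $(i,n+i)$ is swapped independently with probability $\frac12$. We may therefore fix the $2n$ points and randomize only the swaps.

For a fixed set of points, let $b_{\rm te}$ and $b_{\rm tr}$ count its test and training members. Put $c=\zeta/3$. In $\mathbb E\exp\{c(b_{\rm te}-(1+\zeta)b_{\rm tr})\}$, a pair with exactly one member in the set contributes the factor
$$e^{-\zeta c/2}\cosh\big((2+\zeta)c/2\big)\le e^{-\zeta c/2+9c^2/8}\le1 .$$
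Every other pair contributes $1$ or $e^{-\zeta c}$. Hence
$$\mathbb P\big(b_{\rm te}>(1+\zeta)b_{\rm tr}+3t/\zeta\big)\le e^{-t}.\tag{11}$$

We apply this to the sets $\{i:\ell_i(F)>j/n\}$, where $F\in\mathcal F_k$ and $j\in\{0,\dots,n-1\}$. To count them, recall the following fact (Wenocur and Dudley, 1981): if $F$ ranges over a $D$-dimensional vector space and the thresholds $b_i$ are fixed, the sets $\{i:F_i>b_i\}$ form a class of VC dimension at most $D$. By Sauer's lemma there are at most $(2n+1)^D$ such sets.

There are thus at most $(2n+1)^{kd}$ choices of the $k$ gate patterns. For each choice, $F$ ranges over a space of dimension at most $kd$. By admissibility, whether $\ell_i(F)>j/n$ is decided by comparing $F(x_i)$ with two fixed endpoints. In total there are at most $n(2n+1)^{3kd}$ sets.

Use (11) with $t_k=3kd\log(2n+1)+\log(2^{k+1}n/\delta)$, and take a union bound over these sets and over $k\ge0$. Then average over $j$, using
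$$\ell\le\frac1n\sum_{j=0}^{n-1}\mathbf 1\{\ell>j/n\}\le\ell+\frac1n .$$
With probability at least $1-\delta$, for all $k$ and all $F\in\mathcal F_k$,
$$\sum_{i>n}\ell_i(F)\le(1+\zeta)\sum_{i\le n}\ell_i(F)+2+3t_k/\zeta.\tag{12}$$

*Step 2: transfer to $F_V$.* Apply Theorem 3.3 to the points in $\mathcal X\cup T$, with $g_i=g(x_i)$. Write $D=\mathrm{df}_\lambda(K_{\mathcal X\cup T})$, which by (1) is at least the degrees of freedom of the first-layer kernel. We obtain $\widetilde F\in\mathcal F_k$ with $k\le C\beta D$, and a set $E$ with $|E|\le CD$. On $(\mathcal X\cup T)\setminus E$, the squared distance from $F_V$ to $\widetilde F$ is at most $C\lambda\|V\|^2$.

Admissibility gives
$$\ell(u,y)\le(1+\zeta)\ell(u',y)+(1+\zeta^{-1})(u-u')^2 .$$
Use this inequality outside $E$, and $\ell\le1$ on $E$, to pass from $F_V$ to $\widetilde F$ on $T$. Enlarge $T$ to the whole test set and apply (12). Then pass from $\widetilde F$ back to $F_V$ on $\mathcal X$ in the same way. The training loss acquires the factor $(1+\zeta)^3\le1+\eta$. Since $t_k\le C(\Lambda D+\log(n/\delta))$, this proves (5). ∎

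**Proof of Theorem 3.5.** Dividing $y$, $f^*$ and $V$ by $s$, we may assume $s=1$. Condition on the inputs, and identify functions with their vectors of training values.

*Step 1: a bound on the noise.* Say that $u\in\mathbb R^n$ has *complexity at most $m$* if it is the sum of a multiple of $f^*$, an element of $\mathcal F_k$, and a vector supported on a set $E$, where $kd+|E|\le m$. Complexity is subadditive and never exceeds $n$.

The vectors of complexity at most $m$ lie in at most $(m+1)(n+1)^m$ subspaces, each of dimension at most $m+1$. The projection of $\xi$ onto one such subspace has norm above $\sqrt{m+1}+\sqrt{2t}$ with probability at most $e^{-t}$. Take a union bound with $t=\log\big(2^{m+2}(m+1)(n+1)^m/\delta\big)$. With probability at least $1-\delta/2$, for all $m\ge0$ and all $u$ of complexity at most $m$,
$$\langle\xi,u\rangle\le C\|u\|\sqrt{m\log n+\log(n/\delta)}.\tag{13}$$

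*Step 2: chaining.* Put
$$Q=\Lambda\,\mathrm{df}_\lambda(K_{\mathcal X})+\log(n/\delta),\qquad\varepsilon=\sqrt\lambda\|V\|,\qquad J=\lceil\log_4n\rceil .$$
For $0\le j\le J$, apply Theorem 3.3 on $\mathcal X$ at level $4^{-j}\lambda$. Let $F^{(j)}$ equal $F_V$ on the exceptional set, and equal the approximation elsewhere. Then $\|F_V-F^{(j)}\|\le C2^{-j}\varepsilon$, and $F^{(j)}$ has complexity at most $C4^j(\beta d+1)\,\mathrm{df}_\lambda(K_{\mathcal X})$. Decompose
$$e=(F^{(0)}-f^*)+\sum_{j=1}^J(F^{(j)}-F^{(j-1)})+(F_V-F^{(J)}).$$
By (13), the inner products of these terms with $\xi$ are bounded as follows.

- The first term contributes at most $C\sqrt Q(\|e\|+\varepsilon)$.
- Each middle term contributes at most $C\,2^j\sqrt Q\cdot2^{-j}\varepsilon$.
- The last term has complexity at most $n$ and norm at most $C\varepsilon/\sqrt n$, so it contributes at most $C\sqrt Q\,\varepsilon$.

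Therefore
$$\|e\|^2=\Delta+2\langle\xi,e\rangle\le\Delta+C\sqrt Q\,(\|e\|+\varepsilon\log n).$$
It follows that $\|e\|^2\le2\Delta+C(Q+\varepsilon^2\log^2n)$. Since $\log^2n\le\Lambda$ and $\mathrm{df}_\lambda(K_{\mathcal X})\le\mathrm{df}_\lambda(K_{\mathcal X\cup T})$, this bounds the first sum in (6).

*Step 3: the test points.* Apply Theorem 3.4 to the pairs $(x_i,f^*(x_i))$, with the loss $\min\{(u-y)^2,1\}$, with $\eta=1$, and with failure probability $\delta/2$. That theorem is uniform in $\theta$ and $V$, so they may depend on the noise. Its training term is at most $2\|e\|^2$. This bounds the second sum in (6). ∎

**Proof of Corollary 3.8.** Let $A=\mathcal X\cup T$ and $\Sigma_A=\sum_{i\in A}\phi(x_i)\phi(x_i)^\top$. Since $\Sigma_A\succeq\Sigma_{\mathcal X}$, formula (2) gives
$$s^2\,\mathrm{df}_\lambda(K_A)=s^2\sum_{i\in A}\phi(x_i)^\top(\Sigma_A+\lambda I)^{-1}\phi(x_i)\le\sum_{i\in A}v(x_i).$$
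The condition on $\gamma$ gives $\lambda\|W\|^2\le s^2\,\mathrm{df}_\lambda(K_{\mathcal X})=\sum_{i\in\mathcal X}v(x_i)$. Substituting both bounds into (6) proves (7).

Now let $T$ be the set of test points with $R(x_i)\le s$ and $|e_i|>R(x_i)$, where $R$ uses the constant of (7). The left side of (7) is at least
$$\sum_{i\in T}R(x_i)^2=C\Lambda\Big(\sum_{i\in T}v(x_i)+|T|\bar v/\alpha\Big).$$
Hence $|T|\le\alpha n$. ∎

**Proof of Corollary 3.9.** Split each feature vector into its components in, and orthogonal to, the span in (3). This gives $K_{\mathcal X\cup T}=K'+K''$ with $K',K''\succeq0$, where $\operatorname{rank}K'\le m$ and $\gamma^2\operatorname{tr}K''=\sum_{i\in\mathcal X\cup T}v_{\mathcal A}(x_i)$. Therefore
$$\mathrm{df}_\lambda(K_{\mathcal X\cup T})\le\mathrm{df}_\lambda(K')+\operatorname{tr}K''/\lambda\le m+\operatorname{tr}K''/\lambda .$$
Take $\lambda=\operatorname{tr}K''/m$, or let $\lambda\to0$ if this trace vanishes. Then $\mathrm{df}_\lambda\le2m$ and $\lambda\|W\|^2\le\gamma^2\operatorname{tr}K''$. Substituting into (5) gives (8). ∎

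## B Related Works: Further Details and Discussions

### B.1 Fixed and Learned Kernels

Oymak et al. (2019) bound the test error through the spectrum of a Jacobian that changes little during training. Montanari and Zhong (2022) analyze the tangent kernel at random weights, and show that it is well conditioned once $Nd$ exceeds $n$ by logarithmic factors. Step 2 in the proof of Theorem 3.3 finds a similar gain of $d$ per neuron for gates that depend arbitrarily on the data.

General bounds for learned kernels pay the pseudo-dimension of the kernel family (Srebro and Ben-David, 2006), which here grows with the width. Chen et al. (2025) bound the generalization gap of gradient flow by the trace of a kernel integrated along the trajectory.

### B.2 Bounds at Trained Weights

Kuzborskij and Abbasi-Yadkori (2025) give confidence bounds for regularized nonlinear least squares. Kharel et al. (2026) give generalization bounds for the same problem through an effective dimension built from the trained Jacobian. These results cover more architectures than ours. They concern minimizers of a specified objective and involve its inverse Hessian, which contains curvature terms that the GP variance omits.

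Suzuki et al. (2020) and Li and Xu (2026) treat deep networks through the spectra of layerwise feature matrices. Their complexity measures differ from the NTK degrees of freedom, and Section 4.3 shows that any uniform bound at that depth must. We do not claim that (5) is numerically smaller than their bounds. Its purpose is to validate the quantity that the GP itself reports.

### B.3 Linearized Uncertainty

Wilson et al. (2025) identify the distribution that NUQLS samples, and Corollary 3.9 relates that distribution to the error of the network. Wilson et al. (2026) compare the full and last-layer kernels. Section 4.2 separates the two in the worst case over weights, which is compatible with their behaving similarly on typical trained networks. Judging Bayesian intervals by their coverage across inputs goes back to Wahba (1983).

### B.4 Tools

In the proof of Theorem 3.3, Step 1 is a ridge version of the reweighting lemma of Cohen et al. (2015). The identity in Step 3 comes from volume sampling (Deshpande et al., 2006), in the determinantal form used by Dereziński et al. (2020). Step 4 uses Maurey's sampling argument (Pisier, 1981). Sampling only the remainder of a coarse approximation is an idea of Makovoz (1996). The swapping and chaining arguments are standard.
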